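# Exact thresholds for weak convergence of the parallel algorithm for split variational inclusions with vanishing weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the parallel algorithm $x_{n+1}=\sum_{i=1}^N\eta_i^{(n)}T_ix_n$ for a consistent system of split variational inclusions in real Hilbert spaces. The convex weights are subject only to $\eta_i^{(n)}\ge m_n$, where $\{m_n\}$ is positive and nonincreasing. We determine exactly which lower bounds guarantee weak convergence to a solution for all finite systems. The condition is $\liminf m_n(\log n)^2>0$ for convex constraint sets, $\liminf m_n\log n>0$ for subdifferentials, and $\liminf m_n>0$ for general maximal monotone operators. Sufficiency holds for every $N$, and necessity is proved for every $N\ge39$. In particular, the Aharoni–Censor theorem on simultaneous projections does not extend to Hilbert spaces even with weak convergence as its conclusion.

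**MSC:** 47H05; 47H09; 47J25; 90C25

**Keywords:** Weak convergence; Parallel algorithm; Split variational inclusion; Vanishing weights; Metric projection; Proximal mapping; Hilbert spaces

## 1 Introduction

Many inverse problems, for instance in tomography and radiation therapy planning, impose constraints on several linear images of one unknown. The split feasibility problem of Censor and Elfving [2] and the split monotone variational inclusion of Moudafi [3] are standard models. Under the usual assumptions, both are contained in the following problem: find $x\in H$ such that

$$0\in B_i(A_ix),\qquad i=1,\dots,N. \tag{1.1}$$

Here $H,H_1,\dots,H_N$ are real Hilbert spaces, $A_i:H\to H_i$ is bounded and linear, and $B_i$ is maximal monotone on $H_i$. The solution set $\Gamma$ is assumed to be nonempty throughout.

Following Byrne et al. [4], we associate with (1.1) the mappings

$$T_i=I-\gamma_iA_i^*\bigl(I-J^{B_i}_{\lambda_i}\bigr)A_i,\qquad \lambda_i,\gamma_i>0,\quad \gamma_i\|A_i\|^2<2. \tag{1.2}$$

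If $A_i=I$ and $\gamma_i=1$, then $T_i$ is a resolvent, so metric projections and proximal mappings are included. The parallel algorithm is

$$x_{n+1}=\sum_{i=1}^N\eta_i^{(n)}T_ix_n,\qquad \eta_i^{(n)}\ge0,\quad\sum_{i=1}^N\eta_i^{(n)}=1. \tag{1.3}$$

In 1989, Aharoni and Censor [5] proved that, for projections in a finite-dimensional space, (1.3) converges to a solution whenever $\sum_n\eta_i^{(n)}=\infty$ for every $i$. In Hilbert spaces, the weak convergence theorems of Bauschke and Borwein [6] and Combettes [7] keep the active weights away from zero. Divergence of $\sum_n\min_i\eta_i^{(n)}$ is known to give one weak cluster point that is a solution [6]; see also Szwarc [8].

For strict pseudo-contractions $S_i$, Acedo and Xu [9] studied the scheme

$$x_{n+1}=\beta_nx_n+(1-\beta_n)\sum_{i=1}^N\eta_i^{(n)}S_ix_n, \tag{1.4}$$

again with weights bounded away from zero. Jitsupa et al. [10] and Guan, Ceng and Hu [1] placed this step inside viscosity schemes for split inclusions.

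**Remark 1.1**

1. The hypotheses of [1, Theorem 3.1] allow a weight to tend to zero. Its proof, however, takes the limiting weights to be positive when it shows that weak cluster points are solutions. Some lower bound on the weights is needed there; see Example 4.1.
2. How fast may the weights vanish before the parallel step loses weak convergence? Does the answer depend on the kind of constraint?

In this paper, we answer both questions in item 2. Let $\{m_n\}$ be nonincreasing with $0<m_n\le1/N$. We call the weights *admissible* if $\eta_i^{(n)}\ge m_n$ for all $i$ and $n$. We consider three classes of problems, each with its own condition.

| Class | Every $B_i$ is | Condition |
|---|---|---|
| (I) | the normal cone of a closed convex set | $\liminf m_n(\log n)^2>0$ |
| (II) | the subdifferential of a proper lower semicontinuous convex function | $\liminf m_n\log n>0$ |
| (III) | maximal monotone | $\liminf m_n>0$ |

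If the condition holds, then (1.3) converges weakly to a solution for every problem in the class and all admissible weights. If it fails and $N\ge39$, then for some problem in the class and some admissible weights the iterates have no weak limit. Sufficiency in class (III) is classical. To our knowledge, the other five implications are new.

## 2 Preliminaries

We write $t_+=\max\{t,0\}$ and

$$J_i=J^{B_i}_{\lambda_i}=(I+\lambda_iB_i)^{-1},\qquad R_i=(I-J_i)A_i,\qquad \rho(x)=\max_i\|R_ix\|.$$

Both $J_i$ and $I-J_i$ are firmly nonexpansive. Hence $\rho$ is Lipschitz continuous, and its zero set is $\Gamma$.

**Lemma 2.1** ([11]) *If $S$ is nonexpansive on a Hilbert space, $z_n\rightharpoonup z$ and $z_n-Sz_n\to0$, then $Sz=z$. Consequently, $x_n\rightharpoonup x$ and $\rho(x_n)\to0$ imply $x\in\Gamma$.*

**Lemma 2.2** ([11]) *If $\|x_n-y\|$ is nonincreasing for each $y\in\Gamma$ and every weak cluster point of $\{x_n\}$ lies in $\Gamma$, then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

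**Lemma 2.3** ([12]) *Let $a_n\ge0$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n+e_n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$, $\limsup b_n\le0$ and $\sum|e_n|<\infty$. Then $a_n\to0$.*

From now on, the exponent $p=2$ belongs to class (I) and $p=1$ to class (II). The first two conditions then both read $\liminf m_n^{1/p}\log n>0$. We use the convention $0^0=1$.

**Lemma 2.4** *There are constants $c,C>0$, depending on the problem, with the following properties.*

(i) *For $x\in H$ and $y\in\Gamma$, we have $\|T_ix-y\|^2\le\|x-y\|^2-c\|R_ix\|^2$.*

(ii) *In classes* (I) *and* (II), *there are functions $\varphi_i\ge0$ vanishing on $\Gamma$ such that $\|R_ix\|^2\le\varphi_i(x)^p$ and*

$$\|T_ix-y\|^2\le\|x-y\|^2-c\,\varphi_i(x)^p+C\varphi_i(x)^{p-1}\varphi_i(y),\qquad x,y\in H.$$

*In class* (I), *we can take $\varphi_i(x)=\|R_ix\|$.*

*Proof* Omit the index $i$. Since $A(x-y)=Rx-Ry+JAx-JAy$, expanding the square gives

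$$
\begin{aligned}
\|Tx-y\|^2\le{}&\|x-y\|^2-\gamma(2-\gamma\|A\|^2)\|Rx\|^2+2\gamma\|Rx\|\|Ry\|\\
&-2\gamma\langle Rx,JAx-JAy\rangle .
\end{aligned}\tag{2.1}
$$

If $y\in\Gamma$, then $Ry=0$ and the last inner product is nonnegative by monotonicity. This proves (i). In class (I), that inner product is nonnegative for every $y$, which proves (ii) in this class.

If $B=\partial h$, normalize $h$ so that $\min h=0$. The inner product is then at least $\lambda(h(JAx)-h(JAy))$. Take $\varphi(x)=\|Rx\|^2+\lambda h(JAx)$ and apply Young's inequality to $\|Rx\|\|Ry\|$. □

## 3 Main results

We first prove sufficiency. The point is that a large residual at time $t$ forces dissipation at each of about $\log t$ earlier time scales.

**Lemma 3.1** *Suppose that problem* (1.1) *belongs to one of the three classes and that $\{m_n\}$ satisfies the corresponding condition. For all admissible weights and every $x_1$, the sequence* (1.3) *satisfies $\rho(x_n)\to0$ and converges weakly to a point of $\Gamma$.*

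*Proof* By Lemma 2.4(i) and convexity,

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-c\,m_n\rho(x_n)^2,\qquad y\in\Gamma. \tag{3.1}$$

Thus $\{x_n\}$ is bounded. By Lemmas 2.1 and 2.2, it suffices to prove $\rho(x_n)\to0$. In class (III), this follows from (3.1). We treat the other two classes in two steps.

*Step 1. We compare an iterate with its predecessors.*

Put $\Phi_n=\max_i\varphi_i(x_n)$ and $E_n=\sum_i\eta_i^{(n)}\varphi_i(x_n)^p$, so that $E_n\ge m_n\Phi_n^p$. Lemma 2.4(ii) and Jensen's inequality give

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-cE_n+CE_n^{1-1/p}\max_i\varphi_i(y).$$

Taking $y\in\Gamma$ shows that $\sum E_n<\infty$. Taking $y=x_s$ shows that

$$\|x_t-x_s\|^2\le C\Phi_s\sum_{n=s}^{t-1}E_n^{1-1/p},\qquad s<t.$$

Suppose that $\rho(x_t)\ge\delta>0$ for infinitely many $t$. For such a $t$, set

$$W_s=1+\sum_{n=s}^{t-1}E_n^{1-1/p}.$$

The function $\rho$ is Lipschitz, $\rho(x_s)^2\le\Phi_s^p$, and $\Phi_s^{p-1}$ is bounded. Hence $\delta^2\le C'\Phi_sW_s$. Thus, for some $c_1>0$ independent of $s$ and $t$,

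$$\Phi_s\ge c_1/W_s,\qquad s<t. \tag{3.2}$$

*Step 2. We contradict the summability of $\{E_n\}$.*

Let $s_0=\lceil t/2\rceil$. If $p=1$, then $W_s=1+t-s$, and (3.2) gives

$$\sum_{s=s_0}^{t-1}E_s\ge c_1m_t\log(t/4).$$

If $p=2$, then

$$W_s-W_{s+1}=\sqrt{E_s}\ge c_1\sqrt{m_t}/W_s.$$

It follows that $W_s^2-W_{s+1}^2\ge c_1\sqrt{m_t}$, and so $W_{s_0}^2\ge c_1\sqrt{m_t}\lfloor t/2\rfloor$. For large $t$ and $s\ge s_0$, we have $E_s\le1$ and hence $W_s\le2W_{s+1}$. Therefore

$$E_s\ge c_1\sqrt{m_t}\,\frac{W_s-W_{s+1}}{W_s}\ge\frac{c_1}{2}\sqrt{m_t}\,\log\frac{W_s}{W_{s+1}}.$$

Summing and using $W_t=1$, we obtain

$$\sum_{s=s_0}^{t-1}E_s\ge\frac{c_1}{4}\sqrt{m_t}\,\log\bigl(c_1\sqrt{m_t}\lfloor t/2\rfloor\bigr).$$

In both cases, the hypothesis keeps the right side away from zero, whereas the left side tends to zero. □

For necessity, we draw a path first and then define operators that force the algorithm to follow it. In the counterexamples, the operators are numbered $0,\dots,N-1$.

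A *chain* in a Hilbert space $X$ is a finite or infinite sequence of vertices $y_n$. Its *steps* are $d_n=y_{n+1}-y_n$, and the *endpoints* of $d_n$ are $y_n$ and $y_{n+1}$. Suppose that some steps have been given a color $\chi_n\in\{1,\dots,N-1\}$ and a tolerance $\varepsilon_n\in(0,1]$ with $\|d_n\|^2\le\varepsilon_n$. Define

$$f_i(x)=\sup_{\chi_n=i}\ \varepsilon_n^{1-p}\langle-d_n,x\rangle_+^p, \tag{3.3}$$

with $f_i=0$ if the color $i$ is unused. The expression under the supremum is the *contribution* of step $n$ at $x$. The function $f_i^{1/p}$ is sublinear and $1$-Lipschitz, and $0\le f_i(x)\le\|x\|^p$.

If $p=1$, let $H=X$, $T_0=I$ and $T_i=\operatorname{prox}_{4f_i}$. If $p=2$, let $H=X\oplus\mathbb R$, identify $X$ with $X\oplus\{0\}$, and let $T_i$ be the projection onto the closed convex cone $Q_i$, where

$$Q_0=\{(x,\zeta):\zeta\le0\},\qquad Q_i=\{(x,\zeta):\zeta\ge\sqrt{f_i(x)}\}\quad(i\ge1).$$

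In either case, $0$ is a common fixed point.

**Lemma 3.2** *Let $x\in H$ and $x^+=\sum_i\eta_iT_ix$, with convex weights $\eta_i$. Put $\Delta(x,y)=\|x-y\|^2-\|y\|^2$.*

(i) *For $y\in X$, we have $\Delta(x^+,y)\le\Delta(x,y)+8\sum_{i\ge1}\eta_if_i(y)$.*

(ii) *If step $n$ is colored and $\eta_0,\eta_{\chi_n}\ge1/4$, then*

$$\Delta(x^+,y_{n+1})\le\Delta(x,y_n)+24\varepsilon_n+8\sum_{i\ge1}\eta_if_i(y_{n+1}).$$

*Proof* Put $f_0=0$. We show that, for $y\in X$,

$$\|T_ix-y\|^2\le\|x-y\|^2-g_i(x)+8f_i(y), \tag{3.4}$$

where $g_i\ge0$ and

$$\tfrac14\bigl(g_0(x)+g_{\chi_n}(x)\bigr)\ge2\langle-d_n,x\rangle-24\varepsilon_n. \tag{3.5}$$

Both assertions then follow from convexity and the identity $\Delta(x,y_{n+1})+2\langle d_n,x\rangle=\Delta(x,y_n)$.

For $p=1$, the subgradient inequality gives (3.4) with $g_i(x)=\|x-T_ix\|^2+8f_i(T_ix)$. For $i=\chi_n$,

$$g_i(x)\ge\|x-T_ix\|^2+8\langle-d_n,T_ix\rangle\ge8\langle-d_n,x\rangle-16\|d_n\|^2,$$

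which proves (3.5).

For $p=2$, write $\delta_i=\operatorname{dist}(x,Q_i)$. Since $\operatorname{dist}(y,Q_i)^2\le f_i(y)$, inequality (2.1) gives (3.4) with $g_i(x)=\delta_i^2/2$. Let $x=(x',\zeta)$ and $i=\chi_n$. Since $\sqrt{f_i}$ is $1$-Lipschitz,

$$\sqrt{f_i(x')}\le\zeta+\sqrt2\,\delta_i\le\delta_0+\sqrt2\,\delta_i.$$

Thus $f_i(x')\le3(\delta_0^2+\delta_i^2)$. The left side of (3.5) is therefore at least $\langle-d_n,x\rangle_+^2/(24\varepsilon_n)$, and (3.5) follows. □

The next lemma is the main construction. It turns a vector through a right angle, using six colors. Steps of one color almost never move away from points of that color, and their effect on all other points remains bounded.

**Lemma 3.3** *There is an integer $k_*\ge100$ with the following property. For $k\ge k_*$ and orthonormal vectors $e,e'$, there are a finite-dimensional space $Z$ and a chain from $e$ to $e'$ in $\operatorname{span}\{e,e'\}\oplus Z$, with at most $2^{k+1}$ steps in six colors, such that every step $d$ and every vertex $q$ satisfy:*

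(a) $\|d\|^2\le k^{-2}2^{-k}$;

(b) *$-\langle d,q\rangle\le9\cdot2^{-k}$, and $-\langle d,q\rangle\le k^{-2}2^{-k}$ if $q$ is an endpoint of a step of the same color as $d$;*

(c) *$\|q\|^2\le2$, the coordinates of $q$ along $e,e'$ lie in $[0,1]$, and those of $d$ have modulus at most $2\cdot2^{-k}$.*

*Moreover,*

(d) *the steps can be divided into two groups so that $\langle q,q'\rangle\ge1/2$ whenever $q,q'$ are endpoints of steps in the same group.*

*Proof* Put $\nu=\lfloor k^{1/3}\rfloor$, $K=4^\nu$ and $P=2^\nu$. Throughout the proof, $k$ is large.

*Step 1. We reduce $K$ labels to five.*

We construct sets $\mathcal A_0,\dots,\mathcal A_{\nu+1}$, each with at most $K$ elements, and functions $D_j:\mathcal A_j\times\mathcal A_j\to[0,8]$. For $j\le\nu$, each $a\in\mathcal A_j$ will have a list of *children* $a^1,\dots,a^P\in\mathcal A_{j+1}$, with repetitions allowed. With $\widehat D_j(w,b)=\min_lD_{j+1}(w,b^l)$, we require

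$$D_j(a,b)\le\frac1P\sum_{l=1}^P\widehat D_j(a^l,b). \tag{3.6}$$

Let $\mathcal A_0=\{0,\dots,K-1\}$. Write $a/K=\sum_{s=1}^\nu a_s4^{-s}$ in base four, and put

$$D_0(a,b)=8\sum_{s:\,a_s\ne b_s}4^{-s}.$$

For $j\ge1$, each label $a$ will have a size $\omega(a)$. We set $D_j(a,b)=\omega(a)$ for $a\ne b$, and $D_j(a,a)=0$.

Let $\mathcal A_1$ consist of the pairs $(s,\beta)$, where $1\le s\le\nu$ and $0\le\beta\le3$, with $\omega(s,\beta)=8\cdot2^{-s}$. The children of $a\in\mathcal A_0$ are $(s,a_s)$, repeated $2^{\nu-s}$ times for each $s$, and one more copy of $(\nu,a_\nu)$. If $a_s\ne b_s$, then $(s,a_s)$ is not a child of $b$. These copies add at least $8\cdot4^{-s}$ to the right side of (3.6), as required.

Now treat $s=\nu,\nu-1,\dots,1$ in turn. Before $s$ is treated, the labels are the pairs $(s',\beta)$ with $s'\le s$ and, if $s<\nu$, a pool of five labels of size $8\cdot2^{-s}$. Replace the four pairs $(s,\beta)$ and the old pool by a new pool of five labels of size $16\cdot2^{-s}$.

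At most nine labels are replaced, so we can assign to them distinct two-element subsets of the new pool. The children of a replaced label are the two elements of its subset, each taken $P/2$ times. Every other label keeps its size and is its own only child.

If $a$ is replaced and $b\ne a$, then at least half of the children of $a$ are not children of $b$, and they have size $2\omega(a)$. If $a$ is not replaced and $b\ne a$, then $a$ is not a child of $b$. This proves (3.6). The last set $\mathcal A_{\nu+1}$ has five elements.

*Step 2. We realize the labels by paths.*

Set $M=128K^4$ and $\tau_j=K^{-1}(MP)^{-j}$. For each $j$, we construct a piecewise linear, time-parametrized path from $e$ to $e'$ whose closed segments have labels in $\mathcal A_j\cup\{*\}$. Each segment with a label in $\mathcal A_j$ has duration $\tau_j$, and these segments have total duration $1$.

Extend $D_j$ by $D_j(*,b)=0$ for all $b$, and $D_j(a,*)=8$ for $a\ne*$. We require

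$$-\langle g,q\rangle\le D_j(a,b)+\frac{j+2}{K} \tag{3.7}$$

whenever $g$ is the velocity of a segment labeled $a$ and $q$ lies on a segment labeled $b$.

For $j=0$, take the polygon with $K$ equal sides inscribed in the quarter circle from $e$ to $e'$, and label its sides in order. Each velocity has norm at most $\pi/2$ and is orthogonal to the midpoint of its side. Hence

$$-\langle g,q\rangle\le\frac{\pi^2}{4K}\Bigl(|a-b|+\frac12\Bigr)\le D_0(a,b)+\frac2K,$$

because $|a-b|/K\le3\sum_{a_s\ne b_s}4^{-s}$.

Suppose that the $j$th path has been constructed. Add an orthogonal space $\mathbb R^{\mathcal A_j}$ with standard basis $\{\mathbf 1_a\}$, and put $V=(2K^2/\tau_j)^{1/2}$. Define vectors $\psi(a,l)$ in the new space by

$$\psi(a,l)_b=\widehat D_j(a^l,b)-\frac1P\sum_{l'=1}^P\widehat D_j(a^{l'},b).$$

Then $\|\psi(a,l)\|\le8\sqrt K$ and $\sum_l\psi(a,l)=0$. By (3.6),

$$D_j(a,b)+\psi(a,l)_b\le\widehat D_j(a^l,b). \tag{3.8}$$

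Keep the segments labeled $*$. Replace each segment with label $a\ne*$ and velocity $g$ by the following three pieces.

1. Move by $\mathbf 1_a/V$ in time $\tau_j/K$, with label $*$.
2. Repeat the following cycle $M$ times: for $l=1,\dots,P$, move with velocity $g-V\psi(a,l)$ for time $\tau_{j+1}$, with label $a^l$.
3. Move by $-\mathbf 1_a/V$ in time $\tau_j/K$, with label $*$.

The endpoints of the old segment are unchanged, and the old coordinates still trace that segment. During the second piece, the new coordinates equal $\mathbf 1_a/V+\xi$, where $\|\xi\|\le8\sqrt K\,V\tau_j/M$. Our choices give

$$\|\xi\|\le1/V,\qquad 8\sqrt K\,V\|\xi\|\le1/K. \tag{3.9}$$

We check (3.7) at level $j+1$. Write a new point as $q+z$, where $q$ lies on an old segment labeled $b$ and $z\in\mathbb R^{\mathcal A_j}$. First consider a velocity $g-V\psi(a,l)$.

- If the new point has label $b^{l'}$, then $z=\mathbf 1_b/V+\xi$. By (3.8) and (3.9), the left side of (3.7) is at most $\widehat D_j(a^l,b)+(j+3)/K\le D_{j+1}(a^l,b^{l'})+(j+3)/K$.
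- If it lies on a new segment labeled $*$, then $z=\vartheta\mathbf 1_b/V$ with $0\le\vartheta\le1$. The bound follows because $D_j(a,b)+\vartheta\psi(a,l)_b\le8$ for $\vartheta=0$ and $\vartheta=1$, and hence for all such $\vartheta$.
- If it lies on an old segment labeled $*$, then $z=0$ and the old bound applies.

Old velocities labeled $*$ have no new coordinates, so their bounds persist. A new velocity labeled $*$ lies in the new space and has norm $K/(V\tau_j)$. Since $\|z\|\le2/V$, its inner product with any point has modulus at most $2K/(V^2\tau_j)=1/K$. This completes the induction.

*Step 3. We sample the last path.*

The last path has six labels, which we use as colors. Its duration is at most $1+2(\nu+1)/K\le2$. Its component in $\operatorname{span}\{e,e'\}$ traces the original polygon at speed at most $2$. Its remaining component has norm at most $(\nu+1)/K\le1/4$.

All segment durations are powers of two and are at least $2^{-O(\nu^2)}$. All speeds are at most $2^{O(\nu^2)}$. Since $\nu^2=o(k)$, every breakpoint is a multiple of $2^{-k}$. Sample the path at these multiples.

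The speed bound gives (a). Property (b) follows from (3.7), since $(\nu+3)/K\le k^{-2}$. Property (c) is clear. For (d), divide the path at the middle vertex of the polygon. Within either half, inner products are at least

$$\cos^2\Bigl(\frac{\pi}{4K}\Bigr)\cos\frac\pi4-\frac1{16}>\frac12.$$

□

We now construct chains that repeatedly enter and leave one fixed direction at arbitrarily small total cost.

**Lemma 3.4** *Let $\theta_r>0$ for $r\ge1$. There are a separable Hilbert space $X_0$, an orthonormal family $u_1,z_1,w_1,z_2,w_2,\dots$ in $X_0$, and finite chains $\mathcal E_r$ of unit vectors from $z_r$ to $w_{r+1}$, with colors in $\{1,\dots,26\}$ and with tolerances, such that:*

(a) *some vertex $y$ of $\mathcal E_r$ satisfies $\langle y,u_1\rangle=1/2$;*

(b) *every step $d$ of every chain satisfies $\langle d,w_r\rangle\ge0$ for all $r$;*

(c) *for $p=1,2$, the functions* (3.3) *formed from all these chains together satisfy*

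$$\sum_{n\in\mathcal E_r}\bigl(\varepsilon_n+f_{\chi_n}(y_{n+1})\bigr)\le\theta_r .$$

*Proof* *Step 1. We construct one infinite chain with an exact sign property.*

Take orthonormal vectors $u_1,u_2,\dots$. Join $u_j$ to $u_{j+1}$ by the chain $q_0,\dots,q_L$ of Lemma 3.3 with $k=k_*+j$, using a new orthogonal space $Z$ each time. Color each step by its original color, its group in (d), and the parity of $j$. This uses 24 colors.

In the $j$th chain, put $\kappa=2k^{-2}2^{-k}$ and replace $q_n$ by $\sigma_j(1+\kappa)^nq_n$, where $\sigma_1=1/2$ and $\sigma_{j+1}=\sigma_j(1+\kappa)^L$. Since $(1+\kappa)^L\le\exp(4/k^2)$, all the new vertices have norm less than $1$.

A new step is a positive multiple of $q_{n+1}-q_n+\kappa q_{n+1}$. By Lemma 3.3(b) and (d), it has nonnegative inner product with the endpoints of all steps of its color in the same chain. Distinct chains of equal parity are orthogonal.

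Put a step from $0$ to $u_1/2$ in front, with color 25, and delete any zero steps. We obtain a chain $v_0=0,\ v_1=u_1/2,\ v_2,\dots$ in the unit ball such that

$$\langle v_{l+1}-v_l,v\rangle\ge0 \tag{3.10}$$

whenever $v\in[v_{l'},v_{l'+1}]$ and steps $l,l'$ have the same color. In particular, $\|v_l\|$ increases. The chain visits every $\sigma_ju_j$.

*Step 2. We lift its initial parts to the unit sphere.*

Fix $r$, and let $L$ be the index with $v_L=\sigma_ru_r$. Put

$$a_l=(\|v_{l+1}\|^2-\|v_l\|^2)^{1/2}\quad(l<L),\qquad a_L=(1-\|v_L\|^2)^{1/2}.$$

Take new orthonormal vectors $o_{r,0},\dots,o_{r,L},w_{r+1}$, and set

$$z_{r,l}=v_l+\sum_{i=l}^La_io_{r,i},\qquad z_r=z_{r,0}.$$

These are unit vectors. Let $w_1$ be one further new unit vector.

For $l<L$, let $\hat v$ be the unit vector along $v_{l+1}-v_l$. The points $z_{r,l}$ and $z_{r,l+1}$ differ only in the plane spanned by $\hat v$ and $o_{r,l}$. Their components in that plane have equal norms, and by (3.10) both lie in the first quadrant. Join the points by rotating this component within the quadrant, and give the arc the color of step $l$. Finally, join $z_{r,L}$ to $w_{r+1}$ by a quarter circle of color 26.

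Order all points of these curves first by $r$ and then along the curve. We claim that

$$\langle x'-x,q\rangle\ge0 \tag{3.11}$$

if $x$ precedes $x'$ on one arc, and $q$ lies at or after $x'$ on an arc of the same color.

On a single arc, this holds because the angle is at most $\pi/2$. For two different arcs of color at most 25, the vector $x'-x$ is a nonnegative multiple of $\hat v$ plus a multiple of $o_{r,l}$. The later point $q$ has no $o_{r,l}$-component, so (3.10) applies. Different arcs of color 26 are orthogonal. This proves (3.11).

*Step 3. We slow the curves down geometrically.*

Cut the arcs of the $r$th curve into $n_r$ blocks of length at most $\delta_r\le1$, with $4n_r\delta_r^2\le\theta_r$. This is possible because the curve consists of finitely many arcs. Number the blocks in order by an interval $I_r$ of positive integers. Choose these intervals successively so that

$$2^{-\min I_r}\le\delta_{r'}^2\,2^{-\max I_{r'}},\qquad r'<r. \tag{3.12}$$

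Divide block $b$ into $2^b$ equal arcs. Use their chords as steps, each with tolerance $\delta_r^22^{-b}$. This defines $\mathcal E_r$. Properties (a) and (b) hold by construction.

Let $s$ be a step in block $b$ of $\mathcal E_r$. We bound the contribution at $y_{s+1}$ of a step $n$ of the same color. If $n$ is not later than $s$, the contribution is zero by (3.11). If $n$ is later and lies in block $b+j$ of $\mathcal E_r$, then $\langle d_n,y_{n+1}\rangle\ge0$ gives

$$-\langle d_n,y_{s+1}\rangle\le\|d_n\|\,\|y_{n+1}-y_{s+1}\|\le(j+1)\varepsilon_n.$$

Its contribution is at most $(j+1)^p2^{-j}\varepsilon_s\le3\varepsilon_s$. If $n$ lies in block $b'$ of a later chain, its contribution is at most $2^{-b'}\le\varepsilon_s$, by (3.12).

Thus $f_{\chi_s}(y_{s+1})\le3\varepsilon_s$, and the sum in (c) is at most $4n_r\delta_r^2$. □

The chains $\mathcal E_r$ can be followed only when the unwanted operators have small weights. The algorithm must therefore wait at $w_r$, which will be almost fixed by every operator, and then pass to $z_r$. The cost of this passage produces the thresholds.

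**Lemma 3.5** *Let $p\in\{1,2\}$, $N\ge39$ and $\liminf m_n^{1/p}\log n=0$. There are $N$ proximal mappings if $p=1$, or $N$ projections onto closed convex cones if $p=2$, all fixing $0$, together with admissible weights and an initial point for which* (1.3) *does not converge weakly.*

*Proof* Since $\{m_n\}$ is nonincreasing, $m_n\to0$. Apply Lemma 3.4 with $\theta_r=2^{-r}/5000$, and let $L_r$ be the number of steps in $\mathcal E_r$.

*Step 1. We define the chain and the weights.*

Start at $y_1=w_1$. Round $r$ uses integers $k_0=k_0(r)\ge k_*$ and $t_r$, to be chosen below. Put

$$k_1=\lceil2\log_2t_r\rceil,\qquad \mu=m_{t_r}.$$

We require that $t_r$ come after the end of the previous round, that $k_1>k_0$, and that $N\mu\le1/4$. The round has three parts.

1. Stay at $w_r$ until time $t_r$. These steps are uncolored.
2. Take orthonormal vectors $e_{k_1}=w_r,\ e_{k_1-1},\dots,e_{k_0},\ e_{k_0-1}=z_r$. For $k=k_1,\dots,k_0$, go from $e_k$ to $e_{k-1}$ by the chain of Lemma 3.3 with parameter $k$. Call this chain *rung $k$*.
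3. Follow $\mathcal E_r$ to $w_{r+1}$.

The intermediate vectors $e_k$ and the auxiliary spaces are new, and are orthogonal to $X_0$ and to each other. Let $X$ be the closed span of everything used. Even rungs receive the colors $27,\dots,32$, and odd rungs receive $33,\dots,38$. Give each step of rung $k$ the tolerance $\ell_k2^{-k}$, where

$$\ell_k=\mu^{1/p}+k^{-2}.$$

Define the $f_i$ and $T_i$ from the whole chain, as before Lemma 3.2. At an uncolored step, use equal weights. At a colored step, put

$$\eta_0^{(n)}=\eta_{\chi_n}^{(n)}=\tfrac12\bigl(1-(N-2)m_n\bigr)$$

and give every other operator the weight $m_n$. These weights are admissible.

Define the cost of an uncolored step by $\Lambda_n=\max_if_i(y_n)$, and that of a colored step by

$$\Lambda_n=\varepsilon_n+f_{\chi_n}(y_{n+1})+Nm_n\max_if_i(y_{n+1}).$$

With $x_1=y_1$, Lemma 3.2 gives

$$\|x_n-y_n\|^2\le24\sum_s\Lambda_s\qquad\text{whenever }\|y_n\|=1. \tag{3.13}$$

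*Step 2. We estimate the cost of a round.*

By Lemma 3.4(b) and Lemma 3.3(c), the functions $f_1,\dots,f_{26}$ vanish at $w_r$ and on all rungs with $k>k_0$.

At $w_r$, only rung $k_1$ of round $r$ contributes. Its contributions are at most $81k_1^22^{-k_1}$. Waiting therefore costs at most $81k_1^2/t_r$.

Let $s$ be a step of rung $k$. Other rungs of the same parity are orthogonal to this rung, as are the rungs of other rounds. Lemma 3.3(b) thus gives

$$f_{\chi_s}(y_{s+1})\le\ell_k2^{-k}.$$

Among all rungs, only those of this round with $|k'-k|\le1$ contribute at $y_{s+1}$. By Lemma 3.3(b) and (c), their contributions are at most

$$81\,\ell_{k'}^{1-p}\,2^{-k'}\le162\,\mu^{1/p-1}2^{-k}.$$

Since $m_s\le\mu$, rung $k$ costs at most $4\ell_k+324N\mu^{1/p}$ if $k>k_0$. On rung $k_0$, we also use $f_i\le2$ for $i\le26$, which adds at most $4N\mu2^{k_0}$.

Finally, $\mathcal E_r$ costs at most $\theta_r+N\mu L_r$. The cost of the round is therefore at most

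$$\theta_r+4\sum_{k\ge k_0}k^{-2}+\Bigl[\frac{81k_1^2}{t_r}+328Nk_1\mu^{1/p}+N\mu\bigl(4\cdot2^{k_0}+L_r\bigr)\Bigr]. \tag{3.14}$$

This bound does not depend on the choices made in other rounds.

*Step 3. We choose the parameters.*

First choose $k_0$ so that the second term of (3.14) is at most $\theta_r$. Along a sequence of integers $t$ with $m_t^{1/p}\log t\to0$, the bracket tends to zero. Choose $t_r$ in this sequence so that the bracket is at most $\theta_r$ and the requirements of Step 1 hold.

The total cost is at most $3/5000$. By (3.13), $\|x_n-y_n\|\le1/8$ whenever $\|y_n\|=1$. In every round, we therefore have $\langle x_n,u_1\rangle\le1/8$ when $y_n=w_r$, and $\langle x_n,u_1\rangle\ge3/8$ at the vertex of Lemma 3.4(a). Hence $\{x_n\}$ does not converge weakly. □

For general monotone operators, two skew operators make the passage from $w_r$ to $z_r$ without the logarithmic cost.

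**Lemma 3.6** *If $N\ge39$ and $m_n\to0$, there are $N$ resolvents of maximal monotone operators, all fixing $0$, together with admissible weights and an initial point for which* (1.3) *does not converge weakly.*

*Proof* Use the rounds of Lemma 3.5 with $p=1$, and with one change. Rung $k$ now consists of $2^k$ equal, uncolored steps along the quarter circle from $e_k$ to $e_{k-1}$. All vertices are then unit vectors. Only the colors $1,\dots,26$ occur, so $T_{27}=T_{28}=I$.

Associate with rung $k$ the skew operator

$$S_kx=\frac\pi2\,2^{-k}\bigl(\langle x,e_k\rangle e_{k-1}-\langle x,e_{k-1}\rangle e_k\bigr).$$

On this rung, $y_{n+1}=\exp(S_k)y_n$. Let $S^{\rm ev}$ and $S^{\rm od}$ be the sums of these operators over the even and the odd rungs of all rounds. Both are bounded orthogonal direct sums. Put

$$G_0=\tfrac43(2S^{\rm ev}-S^{\rm od}),\qquad G_1=\tfrac43(2S^{\rm od}-S^{\rm ev}).$$

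Then

$$\tfrac12G_0+\tfrac14G_1=S^{\rm ev},\qquad \tfrac14G_0+\tfrac12G_1=S^{\rm od}. \tag{3.15}$$

Replace $T_{27},T_{28}$ by $U_j=(I-G_j)^{-1}$, $j=0,1$. These are the resolvents of the maximal monotone operators $-G_j$.

Keep the previous weights during waiting and on $\mathcal E_r$. On even rungs, give $(U_0,U_1)$ the weights $(1/2,1/4)$, and on odd rungs give them $(1/4,1/2)$. Give $m_n$ to each other operator except $T_0=I$, which receives the remainder. Since $Nm_n\le1/4$, these weights are admissible.

Let $F_n=\sum_i\eta_i^{(n)}T_i$ and $x_1=y_1$. Each $F_n$ is nonexpansive and fixes $0$, so $\|x_n\|\le1$ and

$$\|x_{n+1}-y_{n+1}\|^2\le\|x_n-y_n\|^2+4\|F_ny_n-y_{n+1}\|. \tag{3.16}$$

In what follows, $C$ depends only on $N$.

The mappings $T_1,\dots,T_{26}$ fix $w_r$ and every vertex of the rungs with $k>k_0$, since their functions vanish there. During waiting, the last term of (3.16) is therefore at most $C2^{-k_1}$.

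On rung $k$, we have

$$U_jy_n=y_n+G_jy_n+U_jG_j^2y_n,\qquad \|G_j^2y_n\|\le C4^{-k}.$$

By (3.15), the last term of (3.16) is at most $C4^{-k}$, with an additional $C\mu$ on rung $k_0$.

On $\mathcal E_r$, replacing the two identities by $U_0,U_1$ changes one iteration by at most $4m_n$ in norm. Lemma 3.2 therefore still applies, with an additional error $C\mu$ per step.

Altogether, at any point of round $r$, the squared error exceeds its value at the start of the round by at most

$$24\theta_r+C\bigl(t_r^{-1}+2^{-k_0}+\mu2^{k_0}+\mu L_r\bigr).$$

Choose first $k_0$ and then $t_r$ so that this is at most $25\theta_r$. Only $m_n\to0$ is needed for this choice. Then $\|x_n-y_n\|\le1/8$ for all $n$, and we conclude as in Lemma 3.5. □

**Theorem 3.1** *Let $\{m_n\}$ be nonincreasing with $0<m_n\le1/N$. Fix one of the classes* (I), (II), (III), *with its condition*

$$\liminf m_n(\log n)^2>0,\qquad \liminf m_n\log n>0,\qquad \liminf m_n>0,$$

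*respectively.*

(a) *Suppose that the condition holds. For every consistent problem* (1.1) *in the class, all admissible weights and every initial point, the sequence defined by* (1.2)–(1.3) *converges weakly to a solution, and $\rho(x_n)\to0$.*

(b) *Suppose that the condition fails and $N\ge39$. There are a consistent problem in the class, on a separable Hilbert space and with $A_i=I$ and $\gamma_i=\lambda_i=1$, admissible weights and an initial point such that* (1.3) *does not converge weakly. In class* (I), *the sets can be taken to be cones.*

*Proof* Part (a) is Lemma 3.1. Part (b) follows from Lemmas 3.5 and 3.6. □

**Remark 3.1** The theorem and its proof relate to earlier work as follows.

(i) In classes (I) and (II), the weights may tend to zero, with no compactness, interiority or error bound assumption. Norm convergence cannot be claimed, since it already fails for two projections with constant weights [13].

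(ii) The counterexamples of Hundal [14], Paszkiewicz [15], Kopecká and Müller [16], and Kopecká and Paszkiewicz [17] diverge in norm but converge weakly. For products of linear projections, weak convergence is forced by the theorem of Amemiya and Ando [18].

(iii) Slowing a curve down and lifting it to a cone come from [14]. Turning by many small steps, and gluing such turns along an orthonormal sequence, come from [15–17]. Comparing the last iterate with its predecessors is familiar from Shamir and Zhang [19], and Lemma 3.2 is a discrete relative of the Brezis–Ekeland principle [20]. The additional ingredients are the uniform bound in Lemma 3.3(b), which makes the thresholds exact, and the repeated returns in Lemma 3.4.

**Corollary 3.1**

(a) *There are 39 closed convex cones in a Hilbert space and weights $\eta_i^{(n)}\ge\frac1{39}(\log(n+2))^{-3}$ for which the simultaneous projection method has a weakly divergent orbit. In particular, $\sum_n\eta_i^{(n)}=\infty$ for every $i$ does not ensure weak convergence.*

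(b) *If $N\ge39$ and $m_n\downarrow0$, then scheme* (1.4) *with $\beta_n=1/2$ can fail to converge weakly for admissible weights and nonexpansive mappings with a common fixed point.*

*Proof* For (a), apply Theorem 3.1(b) in class (I). For (b), apply it in class (III) and take $S_i=2T_i-I$. □

For comparison, a standard argument shows what a viscosity term changes.

**Proposition 3.1** *Consider any consistent problem* (1.1) *and admissible weights. Let $u\in H$ and $\alpha_n\in(0,1)$, with $\sum\alpha_n=\infty$ and $\alpha_n/m_n\to0$. Then*

$$x_{n+1}=\alpha_nu+(1-\alpha_n)\sum_i\eta_i^{(n)}T_ix_n$$

*converges strongly to $q=P_\Gamma u$.*

*Proof* By Lemma 2.4(i), the sequence is bounded and

$$\|x_{n+1}-q\|^2\le(1-\alpha_n)\|x_n-q\|^2+\alpha_nb_n,$$

where

$$b_n=2\langle u-q,x_{n+1}-q\rangle-c(1-\alpha_n)\frac{m_n}{\alpha_n}\rho(x_n)^2.$$

Suppose that $b_n\ge\varepsilon>0$ along a subsequence. Along it, $\rho(x_n)\to0$ and hence $x_{n+1}-x_n\to0$. By Lemma 2.1, a weak cluster point $x$ of this subsequence lies in $\Gamma$. It also satisfies $\langle u-q,x-q\rangle\ge\varepsilon/2$, contrary to $q=P_\Gamma u$. Thus $\limsup b_n\le0$, and Lemma 2.3 applies. □

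## 4 Examples

**Example 4.1** In the notation of [1], take $H_1=H_2=C=\mathbb R$, $A=V=I$, $B_1=B_2=f=D=0$, $F\equiv1$ and $\tau=\mu=1$. Let $T_1=I$ and $T_2=0$, so that the only common solution is $0$. Choose

$$\beta_n=\tfrac12,\qquad \alpha_n=\gamma_n=\frac1{n+2},\qquad \eta_2^{(n)}=2^{-n},\qquad \eta_1^{(n)}=1-2^{-n}.$$

These sequences satisfy conditions (ii)–(v) of [1, Lemma 3.1], and the constants in condition (i) have no effect. Starting from $x_1=1$, the iterates stay in $[0,1]$ and satisfy

$$1-x_{n+1}\le(1-\alpha_n)(1-x_n)+2^{-n-1}.$$

By Lemma 2.3, $x_n\to1$, which is not a solution.

**Example 4.2** Let $m_n=N^{-1}(\log(n+2))^{-a}$ and $N\ge39$. The table shows whether weak convergence of (1.3) is guaranteed, according to Theorem 3.1.

| Exponent | Convex sets | Subdifferentials | Maximal monotone operators |
|---|---|---|---|
| $a=0$ | yes | yes | yes |
| $0<a\le1$ | yes | yes | no |
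| $1<a\le2$ | yes | no | no |
| $a>2$ | no | no | no |

In every case, Proposition 3.1 with $\alpha_n=1/(n+1)$ gives strong convergence of the anchored scheme.

## 5 Results and discussion

The three thresholds have a common explanation. To produce a residual of fixed size at time $t$, the orbit must pass through about $\log t$ time scales. With weights at least $m$, each scale costs an amount of order $\sqrt m$ in squared distance for projections, and of order $m$ for proximal mappings. For general resolvents, the costs of the scales can be made summable.

We have not tried to minimize the number 39, and we do not determine the thresholds for smaller $N$. The weights in our counterexamples also have unbounded variation. If bounded variation is imposed in addition, as in [1], our sufficient conditions remain valid, but we do not know whether they remain necessary.

## 6 Conclusions

We have determined which nonincreasing lower bounds on the weights guarantee weak convergence of the parallel algorithm for all consistent finite systems of split inclusions. The critical sizes are $(\log n)^{-2}$ for convex sets, $(\log n)^{-1}$ for subdifferentials, and a positive constant for general maximal monotone operators.
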